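# Slow MixLasso: Lower Bounds for Generalized Mixed Regression via Prescribed Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many components MixLasso uses to compete with the best $K$-component generalized mixed regression of norm at most $R$. Its authors gave an $O(K/\epsilon)$ bound for excess risk $\epsilon$ and asked whether $O(K)$ is possible. We show that their greedy algorithm, with both subproblems solved exactly, has worst-case iteration complexity $\Theta(KR^2/\epsilon)$ in the large-sample limit with vanishing regularization. The lower bound holds for every $K\ge2$ and small $\epsilon$, in dimension $O(KR^2/\epsilon)$, and no component is eliminated along the way. For any other limiting regularization, it persists up to a squared logarithm, on instances with responses bounded by $R\sqrt K$. Solving the convex program exactly does not give $O(K)$ components either. On one noiseless linear regression in $\mathbb R^3$, with high probability over $N$ samples, every minimizer that halves the risk of the zero model has $\Omega((N/\log N)^{1/8})$ components.

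## 1 Introduction

*Generalized Mixed Regression* explains each response as the sum of an unobserved subset of $K$ linear functions. Standard mixed regression, where the subset is a singleton, is already NP-hard [2], and has also been studied without a generative model [3]. Yen, Lee, Chang, Zhong, Ravikumar and Lin [1] introduced the generalized problem, together with a convex estimator called *MixLasso* and a greedy algorithm for it. Their risk bound uses $O(K/\epsilon)$ components, with a hidden factor that involves smoothness and restricted strong convexity constants. They left open whether a constant multiple of $K$ suffices, and whether the parameter error can be bounded.

For general dictionaries, the $1/\epsilon$ behavior of greedy methods is well understood [4, 5]. The usual lower bounds take a target with no good sparse approximation [6, 7]. Slow convergence on a two-term target is also known, for a dictionary designed for that purpose [4, 8]. Recent lower bounds for Frank–Wolfe and its fully corrective variant concern strongly convex sets [9, 10].

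However, these results do not apply to MixLasso, for two reasons. First, its dictionary contains *every* binary pattern on the sample, so the greedy step can always follow the sign of the residual. This can make convergence geometric, as in binary expansions of a vector, although the guarantees in [11] degrade with the length of the vector. Second, the risk selects the best of all $2^t$ subsets of $t$ components for each observation. A model can therefore have a small risk while the algorithm's own residual is large. We know of no earlier lower bound for MixLasso.

In this work, we choose the entire sequence of residuals first, and then build covariates that force the algorithm to produce it. Greenbaum, Pták and Strakoš [12] used prescribed residuals for the linear solver GMRES. Here the choice of atoms is nonlinear, and the main task is to realize given correlations between residuals and their signs.

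With vanishing regularization, we obtain a large-sample lower bound of $\Omega(KR^2/\epsilon)$ iterations, which we match up to an absolute constant. For $KR^2\le1$, or for responses as large as $R\sqrt K$, tuning the regularization in advance saves at most a squared logarithm. Finally, a three-dimensional example answers both questions of [1] negatively for the exact estimator when only boundedness is assumed.

## 2 Generalized Mixed Regression and MixLasso

A model with $m$ components is a matrix $W$ with rows $w_1,\dots,w_m\in\mathbb R^D$. Its risk is

$$r(W):=\mathbb E\Big[\min_{z\in\{0,1\}^m}\tfrac12\big(y-z^{\mathsf T}Wx\big)^2\Big].$$

Let $r^*_{K,R}$ be the least risk over models with $K$ rows and $\|W\|_F\le R$. As in [1], we assume $\|x\|\le1$ and $|y|\le1$ unless stated otherwise. We write $\mathbb E_N$ and $r_N$ for the average and the risk on $N$ i.i.d. samples.

MixLasso gives each atom $z\in\{0,1\}^N$ a coefficient $c_z\ge0$ and a weight $w_z$. It adds $\tau\|w_z\|^2/(2c_z)+\lambda c_z$ to the square loss [1, eqs. (7), (10)]. The best coefficient is $c_z=\sqrt{\tau/(2\lambda)}\,\|w_z\|$, so the estimator minimizes

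$$J(W):=\tfrac12\mathbb E_N[\alpha^2]+\kappa\sum_z\|w_z\|,\qquad \alpha:=y-\sum_z z\langle w_z,x\rangle,\qquad\kappa:=\sqrt{2\lambda\tau}.\tag{1}$$

Here an atom is viewed as a binary function on the sample, and the components are the nonzero $w_z$. The greedy method of [1] takes the following form.

> **Algorithm 1.** Start with no active atoms and $W_0=0$. For $t=1,2,\dots$:
> 1. Activate an atom $z$ that maximizes $\|\mathbb E_N[\alpha zx]\|^2$ for the current residual $\alpha$.
> 2. Let $W_t$ minimize (1) over the active atoms.
> 3. Deactivate the atoms with zero weight.

Our lower bounds for Algorithm 1 take Steps 1 and 2 to be exact, and hold however ties are broken. Nonzero weights $w_s$ on atoms $z_s$ solve Step 2 exactly when

$$\mathbb E_N[\alpha z_sx]=\kappa\,w_s/\|w_s\|\quad\text{for all active }s.\tag{2}$$

We write $\kappa_N$ for the regularization used with $N$ samples. The risk analysis in [1] sets $\lambda=1/(NK)$ and $\tau=1/(NR^2)$, so there $\kappa_N\to0$.

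## 3 Hard Instances via Prescribed Residuals

An *instance* is a finite set of at least two points with positive masses, each carrying a pair $(x,y)$ with $x\ne0$. The masses need not sum to one. The risk and Algorithm 1 are defined on an instance by replacing averages with the weighted sum $\int$. Here we also allow $\kappa=0$.

### 3.1 Certifying the Greedy Step

Step 1 is a hard problem in general, but the following condition identifies its solution.

**Lemma 1.** *Let $z^*$ be an atom and $v=\int\alpha z^*x$. Suppose $(2z^*-1)\alpha\langle v,x\rangle>0$ at every point. Let $z$ differ from $z^*$ exactly on a nonempty set $E$. If*

$$Q_E:=\int_E\frac{|\alpha|\,xx^{\mathsf T}}{|\langle v,x\rangle|}\prec2I,$$

*then $\|\int\alpha zx\|<\|v\|$.*

We write $Q$ when $E$ contains all points. In particular, $Q\prec2I$ makes $z^*$ the unique maximizer.

### 3.2 The Residual Process

We describe a point by its future residuals $(\alpha_1,\dots,\alpha_T)$. Put $\sigma_t:=\operatorname{sgn}\alpha_t$, and $\Delta_j:=\alpha_j-\alpha_{j+1}$ for $j<T$. In the next lemma, the case $L=\infty$, $g=0$, $\Sigma=I$ gives residuals that have orthogonal increments and are uncorrelated with their signs at all other times.

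**Lemma 2.** *Let $T=2^\ell\ge2$, $L\in[16\ell,\infty]$, $Y\ge10^4T$, $0\le g_1\le\dots\le g_T\le\frac1{16}$, and $\frac12I\preceq\Sigma\preceq I$. There is a finitely supported measure $\nu$ on $(\mathbb R\setminus\{0\})^T$ with*

$$\int\alpha_t\sigma_s\,d\nu=\mathbf 1\{t=s\}+\frac{\mathbf 1\{t<s\}}L+g_t,\tag{3}$$

$$\int\alpha_1\Delta_j\,d\nu=1,\qquad\int\Delta\Delta^{\mathsf T}d\nu=\Sigma.\tag{4}$$

*It is the sum of two parts, each invariant under $\alpha\mapsto-\alpha$.*

- *The **bulk** has mass $75$ and satisfies $|\alpha_t|\le0.03$. For every sign pattern, the bulk points with that pattern affinely span $\mathbb R^T$.*
- *The **outliers** have mass $1/(8Y)$. They satisfy $\sigma_1=\dots=\sigma_T$, $|\alpha_1|=Y/2$, and $0.4Y\le|\alpha_t|\le0.6Y$.*

Our covariates will have a constant coordinate, which drives the greedy step. They will also have coordinates $h_j$, odd in $\alpha$, which let Step 2 produce the prescribed increments. For $z=(1\pm\sigma_s)/2$, symmetry gives

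$$\int\alpha_tz\,d\nu=\pm\tfrac12\int\alpha_t\sigma_s\,d\nu,\qquad\int\alpha_tzh_j\,d\nu=\tfrac12\int\alpha_th_j\,d\nu.\tag{5}$$

This reduces the third-order conditions (2) to the second-order identities (3) and (4).

### 3.3 From Instances to Samples

Call an instance *$T$-regular at $\kappa$* if every run of $T$ iterations has three properties:

- Step 1 always has one maximizer or two complementary ones.
- The products of the selected atoms with the coordinates of $x$ are linearly independent.
- No active weight vanishes.

**Lemma 3.** *Take an instance that is $T$-regular at $\kappa$, and numbers $\iota,\eta>0$ with $\int(\iota^2\|x\|^2+\eta^2y^2)\le1$. There is a finitely supported distribution with $\|x\|,|y|\le1$ on which the risk of $(\eta/\iota)W$ is $\eta^2$ times the instance risk of $W$.*

*If $\kappa_N\to\iota\eta\kappa$, then almost surely, for all large $N$, every run on the sample has $t$ components at each time $t\le T$. These iterates are within $o(1)$ of $\eta/\iota$ times the iterates of some run on the instance.*

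## 4 Analysis

Throughout, $c$ and $C$ denote positive absolute constants.

### 4.1 Analysis of the Greedy Algorithm

We first record an upper bound with no hidden constants. Its proof is the standard greedy argument [4, 5].

**Theorem 1.** *Suppose Step 1 attains at least a fraction $\mu$ of its maximum. For every $\bar W$ with $K$ rows and $\|\bar W\|_F\le R$,*

$$r_N(W_t)\le r_N(\bar W)+\kappa R\sqrt{K/\mu}+\frac{2KR^2}{\mu t}.$$

*If $\kappa_N\to0$, then $\limsup_N r(W_t)\le r^*_{K,R}+2KR^2/(\mu t)$ almost surely.*

The main result shows that this is optimal in $K$, $R$ and $\epsilon$ simultaneously, even for $\mu=1$.

**Theorem 2.** *Let $K\ge2$, $R>0$ and $0<\epsilon\le c\min\{1,KR^2\}$. There is a distribution in dimension $O(KR^2/\epsilon)$, with $\|x\|,|y|\le1$, for which the following holds whenever $\kappa_N\to0$. Almost surely, for all large $N$ and all $t\le cKR^2/\epsilon$, the iterate $W_t$ has exactly $t$ components and*

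$$r(W_t)>r^*_{K,R}+\epsilon.$$

Theorem 1 also permits a regularization of order $\epsilon/(R\sqrt K)$ that does not vanish. The next theorem covers such choices.

**Theorem 3.** *Let $K\ge2$, $R>0$, $0<\epsilon\le cKR^2$ and $\kappa_\infty\in[0,\infty]$. There is a distribution with $\|x\|\le1$ and $|y|\le R\sqrt K$ for which the following holds whenever $\kappa_N\to\kappa_\infty$. Almost surely, for all large $N$,*

$$r(W_t)>r^*_{K,R}+\epsilon\qquad\text{for all }t\le\frac{cKR^2}{\epsilon\log^2(KR^2/\epsilon)}.$$

Every deterministic schedule has a subsequence converging in $[0,\infty]$. Taking $K=2$ and $R=1/\sqrt2$ therefore shows that no such schedule improves the exponent of $1/\epsilon$ under the assumptions of [1], even if it depends on $\epsilon$.

### 4.2 Analysis of the Exact Estimator

Theorem 2 counts the components accumulated before the target risk is reached. One might still hope that the minimizer of (1) is sparse. This fails even for $K=1$.

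**Theorem 4.** *Let $x=\frac12(\cos\theta,\sin\theta,\frac1{10})$ with $\theta$ uniform on $[0,2\pi)$. Let $y=\langle\bar w,x\rangle=\frac12$, where $\bar w=(0,0,10)$. For $N\ge C$, with probability at least $1-2/N^2$, the following hold for all $\kappa>0$ and all minimizers $W$ of (1).*

1. *If $r(W)\le r(0)/2$, then $W$ has at least $c(N/\log N)^{1/8}$ components.*
2. *Every subset sum of the rows of $W$ is at distance at least $10-\pi$ from $\bar w$.*

Note that our results do not cover the rounding and EM refinement of [1, Section 4.3], and that the sample size needed in Theorems 2 and 3 is not quantified. It remains open whether the logarithms in Theorem 3 are necessary, and whether Theorem 2 holds in bounded dimension.

## References

[1] I. E. H. Yen, W.-C. Lee, S.-E. Chang, K. Zhong, P. Ravikumar, S.-D. Lin. MixLasso: Generalized mixed regression via convex atomic-norm regularization. NeurIPS, 2018.

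[2] X. Yi, C. Caramanis, S. Sanghavi. Alternating minimization for mixed linear regression. ICML, 2014.

[3] A. Ghosh, A. Mazumdar, S. Pal, R. Sen. On learning mixture of linear regressions in the non-realizable setting. ICML, 2022.

[4] R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math., 1996.

[5] A. Barron, A. Cohen, W. Dahmen, R. DeVore. Approximation and learning by greedy algorithms. Ann. Statist., 2008.

[6] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML, 2013.

[7] J. W. Siegel, J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. arXiv:2106.15000.

[8] L. Burusheva, V. Temlyakov. Sparse approximation of individual functions. arXiv:1911.02593.

[9] J. Halbey, D. Deza, M. Zimmer, C. Roux, B. Stellato, S. Pokutta. Lower bounds for Frank–Wolfe on strongly convex sets. arXiv:2602.04378.

[10] The optimal $T^{-4}$ rate for linear-oracle optimization over strongly convex sets. arXiv:2612.16902.

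[11] Y. Guo, A. Yao, H. Zhao, Y. Chen. Network sketching: Exploiting binary structure in deep CNNs. CVPR, 2017.

[12] A. Greenbaum, V. Pták, Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. SIAM J. Matrix Anal. Appl., 1996.

## 5 Appendix

### 5.1 Proof for Lemma 1

We have $\int\alpha zx=v-d$, where $d=\int_E(2z^*-1)\alpha x$. Put $m=\langle v,d\rangle=\int_E|\alpha||\langle v,x\rangle|>0$. For every unit vector $u$, Cauchy–Schwarz gives $\langle u,d\rangle^2\le m\,u^{\mathsf T}Q_Eu<2m$. Hence $\|v-d\|^2=\|v\|^2-2m+\|d\|^2<\|v\|^2$. ∎

### 5.2 Proof for Lemma 2

**Lemma 4.** *If $0\preceq V\preceq\operatorname{diag}(v_1,\dots,v_n)$, there is a finitely supported centered random vector with covariance $V$ whose partial sums are all at most $2(\sum_jv_j)^{1/2}$ in absolute value.*

*Proof.* Assume $V\ne0$. Let $\|u\|_*=\max_k|u_1+\dots+u_k|$ and $G\sim N(0,V)$. Add to $G$ an independent centered Gaussian with covariance $\operatorname{diag}(v)-V$. The inequalities of Jensen and Doob then give $m^2:=\mathbb E\|G\|_*^2\le4\sum_jv_j$.

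Reweighting the law of $G$ by $\|G\|_*^2/m^2$ shows that $V/m^2$ lies in the convex hull of the compact set $\{uu^{\mathsf T}:\|u\|_*=1\}$. Write it as a finite mixture, draw $u$ from that mixture, and return $\pm mu$ with a fair sign. ∎

We now prove Lemma 2. The construction depends on a drift $d\in[8,24]^{T-1}$, chosen below. Put

$$q_t=\frac1{8Y}\Big(\frac Y2-\sum_{j<t}d_j\Big).$$

This sequence decreases and lies in $[0,\frac1{16}]$.

**The bulk.** Draw a pair $(a,b)\in[-\frac12,\frac12]^T\times\{\pm1\}^T$ by one of the following rules, each used with probability $\frac12$.

1. Choose $l\in\{1,\dots,\ell\}$ uniformly and split $\{1,\dots,T\}$ into consecutive blocks of length $2^l$. Give each block independent fair signs $\xi,\xi'$. Set $(a_t,b_t)=(8\ell\xi/L,\xi')$ on its left half and $(a_t,b_t)=(0,\xi)$ on its right half.
2. Draw one fair sign $\xi$, and set $(a_t,b_t)=(8\xi(g_t-q_t),\xi)$ for all $t$.

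The first rule is the classical dyadic decomposition of a triangular matrix. A pair $t<s$ falls in opposite halves of a common block at exactly one level. Thus, over both rules,

$$\mathbb E[a_tb_s]=4\big(\mathbf 1\{t<s\}/L+g_t-q_t\big).$$

Independently, let $X_1,\dots,X_T$ be i.i.d. They take the values $\frac34,\frac54$ with probability $\frac13$ each, and $-\frac32,-\frac52$ with probability $\frac16$ each. Then

$$\mathbb EX_t=0,\qquad\mathbb E\operatorname{sgn}X_t=\tfrac13,\qquad\mathbb E|X_t|=\tfrac43,\qquad\mathbb EX_t^2=\tfrac{17}8.$$

The bulk is $75$ times the law of $\alpha_t=(a_t+b_tX_t)/100$. It is symmetric, with $|\alpha_t|\le0.03$ and $\sigma_t=b_t\operatorname{sgn}X_t$. Within each sign pattern, its support contains a product of two-point sets, which affinely spans $\mathbb R^T$. Moreover,

$$\int_{\rm bulk}\alpha_t\sigma_s=\tfrac34\Big(\tfrac13\mathbb E[a_tb_s]+\tfrac43\mathbf 1\{t=s\}\Big)=\mathbf 1\{t=s\}+\frac{\mathbf 1\{t<s\}}L+g_t-q_t.\tag{6}$$

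The increment vector of $a$ has second-moment matrix at most $I$. Under the first rule, given $l$, it is a sum of independently signed vectors with disjoint supports and squared norms at most $\frac12$. Under the second rule, monotonicity bounds its $\ell_1$-norm by $1$. The difference operator has norm at most $2$, so

$$\Sigma_1:=\int_{\rm bulk}\Delta\Delta^{\mathsf T}\preceq\frac{75}{10^4}\Big(1+4\cdot\frac{17}8\Big)I\preceq\frac I{10}.$$

**The drift.** Let $m_j(d)=\int_{\rm bulk}\alpha_1\Delta_j$. It is continuous in $d$, and $|m_j|\le75\cdot0.03\cdot0.06<\frac12$. Brouwer's theorem gives $d\in[8,24]^{T-1}$ with $d_j=16(1-m_j(d))$ for all $j$.

**The outliers.** Let $V=8Y(\Sigma-\Sigma_1)-dd^{\mathsf T}$. Since $3.2Y\ge576T$, we have $0\preceq V\preceq8YI$. Take $\zeta$ with covariance $V$ from Lemma 4, and an independent fair sign $\xi$. The outlier part is $1/(8Y)$ times the law of

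$$\alpha_t=\xi\Big(\frac Y2-\sum_{j<t}(d_j+\zeta_j)\Big).$$

The sum has absolute value at most $24T+2\sqrt{8YT}<0.1Y$, which gives the stated signs and magnitudes.

The outliers contribute $q_t$ to $\int\alpha_t\sigma_s$, and $d_j/16=1-m_j$ to $\int\alpha_1\Delta_j$. They contribute $(dd^{\mathsf T}+V)/(8Y)=\Sigma-\Sigma_1$ to $\int\Delta\Delta^{\mathsf T}$. Together with (6), this proves (3) and (4). ∎

### 5.3 Proof for Lemma 3

For each point put $n^2=\iota^2\|x\|^2+\eta^2y^2$. Replace its pair by $(\iota x/n,\eta y/n)$ and multiply its mass by $n^2$. Place the remaining probability at $(0,0)$, where assignments have no effect. Under $W\mapsto(\eta/\iota)W$ and $\kappa\mapsto\iota\eta\kappa$, both the risk and (1) are multiplied by $\eta^2$. Each vector $\int\alpha zx$ is multiplied by $\iota\eta$. Thus the runs correspond.

The empirical masses converge almost surely. Suppose by induction that the sample run has selected the atoms of some instance run, and that its weights are within $o(1)$ of the rescaled weights of that run.

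The next greedy objective depends only on the fraction of copies of each point that are selected. It is a convex function on the cube of these fractions. There are finitely many vertices, so for large $N$ every maximizing vertex is also a maximizer for the instance. A maximizer that is not a vertex would make the function constant on a face. That would give two maximizing vertices differing at just one point, contrary to regularity. Hence the next atom is that of an instance run.

By linear independence, the quadratic part of Step 2 is positive definite. Its minimizer is therefore unique and continuous in the masses and in $\kappa$. The new weights are within $o(1)$ of nonzero limits, so none is eliminated. There are finitely many instance runs, so one threshold on $N$ serves for all. ∎

### 5.4 Proof for Theorem 1

Put $B=R\sqrt K$, so that $\sum_k\|\bar w_k\|\le B$. Let $f=y-\alpha$ be the fit at time $t$, and let $\bar f$ be the fit of $\bar W$ under its best assignments. Let $G=\max_z\|\mathbb E_N[\alpha zx]\|$. By (2), $\mathbb E_N[\alpha f]=\kappa\sum_s\|w_s\|$. Convexity gives

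$$r_N(\bar W)\ge\tfrac12\mathbb E_N[\alpha^2]-\mathbb E_N[\alpha(\bar f-f)]\ge J(W_t)-BG.$$

Since $\|x\|\le1$, moving only the weight of the selected atom decreases $J$ by at least $\frac12(\sqrt\mu G-\kappa)_+^2$. Hence $e_t=J(W_t)-r_N(\bar W)-\kappa B/\sqrt\mu$ satisfies

$$e_{t+1}\le e_t-\frac{\mu(e_t)_+^2}{2B^2}.$$

While $e_t$ stays positive, its reciprocal grows by at least $\mu/(2B^2)$ per step. So $e_t\le2B^2/(\mu t)$, and the first claim follows from $r_N(W_t)\le J(W_t)$.

For models with at most $t$ rows, the loss lies in $[0,\frac12]$. Its sublevel sets are unions of at most $2^t$ slabs in $\mathbb R^{D+1}$, which form a VC class. Thus $r_N\to r$ uniformly over these models almost surely, giving the second claim. ∎

### 5.5 Proof for Theorem 2

**The instance.** Apply Lemma 2 with $L=\infty$, $g=0$, $\Sigma=I$ and $Y=10^4T$. Attach to each point independent fair coins $\phi\in\{0,2\}$ and $\chi\in\{\pm1\}$. Let $H=1000Y$. Let $\delta>0$ be sufficiently small, chosen after everything else. Define $x\in\mathbb R^{T+2}$ by

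$$x=e_0+x_\#e_\#+\delta(\phi-1)e_*+\sum_{j=1}^{T-1}h_je_j,\qquad h_j=\delta\Big(\Delta_j-\phi\sum_{s\le j}\sigma_s\Big).$$

Here $x_\#=2\chi$ on the outliers and $x_\#=\delta\chi$ on the bulk. The response is $y=1+\alpha_1+Hx_\#$.

We claim that at $\kappa=0$ every run selects $z_0=1$, followed by $z_s=(1+\varepsilon_s\sigma_s)/2$ for some signs $\varepsilon_s$. We also claim that its residual after $t$ iterations is $\alpha_t$, for $1\le t\le T$.

**The corrective step.** Put $u=e_0+e_*/\delta$, so that $\langle u,x\rangle=\phi$. Define

$$w_{t,s}=2\varepsilon_s(t-s)u\quad(1\le s<t),\qquad w_{t,0}=e_0+He_\#-\sum_{s=1}^{t-1}\varepsilon_s(t-s)u+\frac1\delta\sum_{j=1}^{t-1}e_j.$$

These weights are nonzero, and their fit is

$$1+Hx_\#+\phi\sum_{s=1}^{t-1}(t-s)\sigma_s+\frac1\delta\sum_{j<t}h_j=1+Hx_\#+\sum_{j<t}\Delta_j=y-\alpha_t.$$

By (3) and (4), both $\int\alpha_t\Delta_j$ and $\int\alpha_t\phi\sum_{s\le j}\sigma_s$ equal $\mathbf 1\{t\le j\}$. Thus $\int\alpha_th_j=0$. The coordinates $e_\#$ and $e_*$ average to zero over the coins. Now (5) gives

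$$\int\alpha_tz_sx=0\quad(0\le s<t),\qquad\int\alpha_t\mathbf 1\{\alpha_t>0\}x=\tfrac12e_0.\tag{7}$$

So the weights solve Step 2.

For each sign pattern, the bulk covariates span $\mathbb R^{T+2}$. Therefore an identity $\sum_sz_s\langle v_s,x\rangle\equiv0$ forces $\sum_sz_sv_s=0$ for every binary pattern with $z_0=1$. All $v_s$ then vanish. This proves linear independence, and hence uniqueness in Step 2.

**The first greedy step.** Use Lemma 1 with $\alpha=y$ and $z^*=1$. As $\delta\to0$, we have $v\to Me_0+500e_\#$, where $M\in[75,76]$ is the total mass.

In this limit, $y>0$ and $\langle v,x\rangle=M$ on the bulk. On the outliers, $y$ and $\langle v,x\rangle=M+1000\chi$ both have sign $\chi$, and $|y|\le2001Y$. Thus

$$\lim_{\delta\to0}Q\preceq e_0e_0^{\mathsf T}+\frac{2001}{8\cdot924}\big(e_0e_0^{\mathsf T}+4e_\#e_\#^{\mathsf T}\big)\prec2I.$$

For small $\delta$, the unique maximizer is $z_0=1$.

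**Later greedy steps.** Take $\alpha=\alpha_t$ and $z^*=\mathbf 1\{\alpha_t>0\}$. By (7), $v=e_0/2$ and $\int|\alpha_t|x=e_0$. Hence $Q=2\int|\alpha_t|xx^{\mathsf T}$ is block diagonal, with entry $2$ at $e_0$. As $\delta\to0$, the other block tends to a matrix bounded by $0.6\,e_\#e_\#^{\mathsf T}$.

So $Q\preceq2I$, with equality only along $e_0$. Removing any point strictly decreases the entry at $e_0$. Therefore $Q_E\prec2I$ for every proper subset $E$, and only $z^*$ and $1-z^*$ can be maximizers. This proves the claim and $T$-regularity.

**The risk.** On outliers with $\phi=0$, every component except $w_{t,0}$ evaluates to zero. The only available predictions are $0$ and $y-\alpha_t$. These points have mass $1/(16Y)$, and $|y|\ge|\alpha_t|\ge0.4Y$ there. So every iterate with $t\le T$ has risk at least $Y/200$.

In contrast, the two components $He_\#+(1-Y/2)e_0$ and $Ye_0$ fit all outliers exactly. Predicting zero on the bulk, where $|y|\le1.1$, costs at most $50\le Y/400$.

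Split each of these components into $\lfloor K/2\rfloor$ equal parts, and add a zero row if $K$ is odd. The resulting $\bar W$ has $K$ rows and risk at most $Y/400$. Since $K/\lfloor K/2\rfloor\le3$, it satisfies $K\|\bar W\|_F^2\le4\cdot10^6Y^2$.

**Scaling.** We have $\int\|x\|^2\le100$ and $\int y^2\le10^6Y$. For $\epsilon\le c$, Lemma 3 applies with $\iota^2=1/200$ and $\eta^2=800\epsilon/Y$. The risk gap becomes at least $2\epsilon$, and the rescaled comparator satisfies $K\|\bar W\|_F^2\le C\epsilon T$. Take $T$ to be the largest power of two with $C\epsilon T\le KR^2$. The theorem follows from Lemma 3 and continuity of the risk. ∎

### 5.6 Proof for Theorem 3

Multiplying the responses by $B$ multiplies the weights and the regularization by $B$, and the risks by $B^2$. We may therefore assume $KR^2=1$.

The case $\kappa_\infty=0$ is Theorem 2. If $\kappa_\infty>4\epsilon$, take $(x,y)=(1,1)$ with probability $4\epsilon$, and $(0,0)$ otherwise. For large $N$, every atom has $|\mathbb E_N[yzx]|<\kappa_N$. Every iterate is then zero and has risk $2\epsilon$, whereas $K$ rows equal to $1/K$ have risk zero. It remains to treat $0<\kappa_\infty\le4\epsilon$.

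**The instance.** Let $T=2^\ell$, $L=16\ell$, $Y=10^4LT$ and $0<\kappa\le1/(100L)$. Define

$$\rho=\frac\kappa Y,\qquad\vartheta=1-\frac1L,\qquad\psi_j=\sum_{i=0}^{j-1}\vartheta^i,\qquad A_t=\sum_{j=1}^{t-1}\psi_j,$$

$$\beta_j=\sqrt{(Y-A_j)^2-(Y-A_{j+1})^2},\qquad b_t=\sum_{j=1}^{t-1}\beta_je_j.$$

Then $1\le\psi_j\le L$, $A_T\le10^{-4}Y$, and $1.9Y\psi_j\le\beta_j^2\le2Y\psi_j$. Apply Lemma 2 with

$$g_t=2\rho A_t,\qquad\Sigma=I-2\rho\big(\psi\psi^{\mathsf T}+\operatorname{diag}(\beta_j^2)\big).$$

This is allowed because $2\rho(L^2T+2YL)\le5\kappa L<\frac12$. On the support of $\nu$, set

$$y=Y+\alpha_1,\qquad x=e_0+h,\qquad h=\sum_{j=1}^{T-1}h_je_j,\qquad h_j=\frac1{\beta_j}\Big(\Delta_j-\sum_{s\le j}\vartheta^{j-s}\sigma_s\Big).$$

To balance the penalty, add a group $P$ of mass $\rho$, with $y=2Y$ and $x=e_0+h$. On $P$, the vector $h$ is centered with covariance $I$. By Lemma 4, applied to $(\beta_jh_j)_j$, we can arrange $|\langle b_t,h\rangle|\le2\sqrt{2YA_T}\le0.03Y$ for all $t$.

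On $P$, define $\alpha_t=Y-A_t-\langle b_t,h\rangle\in(0,2Y)$. Then $\sigma_t=1$, and the formulas above for $y$ and $h_j$ hold on $P$ too. An integral with no measure specified is over the whole instance.

**The corrective step.** Take $z_0=1$ and $z_s=(1+\sigma_s)/2$, with weights

$$w_{t,s}=2\psi_{t-s}e_0\quad(1\le s<t),\qquad w_{t,0}=(Y-A_t)e_0+b_t.$$

The choice of $\beta_j$ gives $\|w_{t,0}\|=Y$. The fit is

$$Y+\sum_{s=1}^{t-1}\psi_{t-s}\sigma_s+\langle b_t,h\rangle=Y+\sum_{j<t}\Delta_j=y-\alpha_t.$$

Using (3), (4) and the identity $\vartheta^k+\psi_k/L=1$, we get

$$\int\alpha_t\sum_{s\le j}\vartheta^{j-s}\sigma_s\,d\nu=\mathbf 1\{t\le j\}+2\rho A_t\psi_j,$$

$$\int\alpha_t\Delta_j\,d\nu=\mathbf 1\{t\le j\}+2\rho A_t\psi_j+2\rho\beta_j^2\mathbf 1\{j<t\}.$$

Hence $\int\alpha_th\,d\nu=2\rho b_t$. Also $\int_P\alpha_tx=\rho((Y-A_t)e_0-b_t)$. Adding the two parts and using (5) yields

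$$\int\alpha_tx=\kappa\frac{w_{t,0}}Y,\qquad\int\alpha_tz_sx=\Big(\kappa+\tfrac12\mathbf 1\{s=t\}\Big)e_0\quad(1\le s\le t).\tag{8}$$

This verifies (2). Linear independence and uniqueness follow from the bulk, as in Section 5.5.

**The greedy steps.** For every unit vector $u$,

$$\langle u,h\rangle^2\le2\Big(\sum_j\frac{u_j\Delta_j}{\beta_j}\Big)^2+2\sum_j\frac{\psi_j^2}{\beta_j^2},\qquad\text{and}\qquad\sum_j\frac{\psi_j^2}{\beta_j^2}\le10^{-4}.$$

On the support of $\nu$ we have $|\alpha_t|\le0.6Y$. Also $\int|\alpha_t|\,d\nu\le2$ and $\Sigma\preceq I$. Including the contribution of $P$,

$$\int|\alpha_t|hh^{\mathsf T}\preceq\Big(\frac{1.2}{1.9}+4\cdot10^{-4}+2\kappa\Big)I\preceq\tfrac34I.$$

Similarly, $\int\|h\|^2\le2T/Y+152\cdot10^{-4}+\rho T\le1$.

At the first step, $0<y\le2Y$, $\int yh=0$ and $\int y\ge75Y$. For $z^*=1$, this gives $Q=\operatorname{diag}(1,\int yhh^{\mathsf T}/\int y)\prec2I$.

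At time $t\ge1$, take $z^*=z_t$. By (8), $v=Ge_0$ with $G=\frac12+\kappa$, and $\int|\alpha_t|x=2Ge_0-\rho w_{t,0}$. Therefore

$$G(2I-Q)=\begin{pmatrix}\rho(Y-A_t)&\rho b_t^{\mathsf T}\\ \rho b_t&2GI-\int|\alpha_t|hh^{\mathsf T}\end{pmatrix}.$$

The lower block is at least $I/4$. Its Schur complement is at least $\kappa/2-4\kappa^2>0$. By Lemma 1, $z_t$ is the unique maximizer. The instance is thus $T$-regular at $\kappa$.

**The risk.** On the outliers with positive residuals, every component is nonnegative, since $\langle w_{t,0},x\rangle=y-\alpha_t-2A_t>0$. No subset sum exceeds $y-\alpha_t$. These points have mass $1/(16Y)$, so the risk is at least $Y/200$ for all $t\le T$.

The components $\frac Y2e_0$ and $Ye_0$ fit all outliers exactly. Their risk is at most $75(0.03)^2/2+\kappa Y/8\le Y/400$. Splitting them as before gives $K\|\bar W\|_F^2\le4Y^2$.

**Scaling.** We have $\int\|x\|^2\le100$ and $\int y^2\le100Y^2$. Apply Lemma 3 with $\iota=1/20$ and $\eta=1/(40Y)$. The rescaled comparator has $K\|\bar W\|_F^2\le1$.

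Choose the largest $T$ with $4\epsilon\le1/(80000LY)$. Then $T\ge c/(\epsilon\log^2(1/\epsilon))$, and $\kappa=800Y\kappa_\infty$ is admissible. The risk gap is at least $1/(640000Y)\ge\epsilon L/2>\epsilon$, and Lemma 3 completes the proof. ∎

### 5.7 Proof for Theorem 4

Multiply $x$ and $y$ by $2$, and $\kappa$ by $4$. This leaves the minimizers unchanged and gives $y=1$.

Let $\omega$ be the Kolmogorov distance between the empirical and uniform laws of $\theta$. The Dvoretzky–Kiefer–Wolfowitz–Massart inequality states that $\Pr(\omega>a)\le2e^{-2Na^2}$. So with probability at least $1-2/N^2$, we have $\omega\le\sqrt{\log N/N}$. Integration by parts gives $|\mathbb E_Ng-\mathbb Eg|\le2\pi\operatorname{Lip}(g)\,\omega$ for every Lipschitz $g$.

**A feasible solution.** Let $u$ maximize $\mathbb E\langle u,x\rangle_+$ over unit vectors, and call the maximum $1/s$. The vector $(1,0,0)$ shows that $s\le\pi$. Put $p=\min\{\kappa s,1\}$ and $a=1-p$.

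Let $u_\varphi$ be the rotation of $u$ by $\varphi$ about the third axis. At every sample point, the average of $\langle u_\varphi,x\rangle_+$ over $\varphi$ equals $1/s$. Give each atom $z$ the weight $\frac{as}{2\pi}\int u_\varphi\,d\varphi$, integrated over those $\varphi$ for which $z=\mathbf 1\{\langle u_\varphi,x\rangle>0\}$. The fit is identically $a$, and the norms sum to at most $as$. Hence $\min J\le p-p^2/2$.

**The shape of a minimizer.** For a minimizer $W$, put $S=\sum_k\|w_k\|$ and $f(\theta)=\sum_k\langle w_k,x(\theta)\rangle_+$. No available prediction exceeds $f$, so

$$\tfrac12\mathbb E_N(1-f)_+^2+pS/s\le p-p^2/2.\tag{9}$$

Thus $S\le s\le\pi$, which proves the second claim. Also $0\le f\le4$, $\operatorname{Lip}(f)\le\pi$ and $\mathbb Ef\le S/s$.

Let $\Psi(v)=(1-v)_+^2/(2p)+v-1+p/2$. For $v\le1$, it equals $(v-a)^2/(2p)$. For $v>1$, it is at least $(v-a)/2$. So $\Psi(v)\ge(v-a)^2/8$ on $[0,4]$. Dividing (9) by $p$ gives

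$$\mathbb E_N\Psi(f)+(S/s-\mathbb Ef)\le\mathbb E_Nf-\mathbb Ef\le C\omega.$$

Both terms on the left are nonnegative. Since $(f-a)^2$ is $C$-Lipschitz,

$$\mathbb E(f-a)^2\le C\omega,\qquad S\le\pi a+C\sqrt\omega.\tag{10}$$

Now suppose $r(W)\le r(0)/2=\frac14$. Since $r(W)\ge\frac12(1-\mathbb Ef)_+^2$, we get $\mathbb Ef\ge1-1/\sqrt2$. For $N\ge C$, (10) then gives $a\ge\frac14$ and $S/10\le a/2$.

**Counting components.** If $W$ has $m$ components, their sign changes divide the circle into at most $2m$ arcs. On each arc,

$$g:=a-f=c_0+c_1\cos\theta+c_2\sin\theta,\qquad c_0\ge a-S/10\ge\tfrac18.$$

On an arc of length $3l$, every $\theta$ in the middle third satisfies

$$g(\theta-l)-2\cos(l)\,g(\theta)+g(\theta+l)=2c_0(1-\cos l)\ge cl^2.$$

Squaring, applying Cauchy–Schwarz and integrating over the middle third gives $\int_{\rm arc}g^2\,d\theta\ge cl^5$. Summing over the arcs and using convexity yields $\mathbb Eg^2\ge cm^{-4}$. By (10), $m\ge c\,\omega^{-1/4}\ge c(N/\log N)^{1/8}$. ∎
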